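# A Short Proof of Asymptotic Linearity for Partially Bridged Vaccine Efficacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a vaccine has been tested in several trials, and only a baseline biomarker can be measured in the population that is to receive it next. Luedtke and Gilbert (2017) bound the efficacy in that population from below, and their main theorem states that an estimator of the bound is asymptotically linear. We give a short, self-contained proof of this theorem and of the pathwise differentiability theorem that accompanies it. Both follow from one deterministic lemma, which writes the error in the bound exactly as a difference of Lagrangians. No rate of convergence is needed for the threshold that defines the worst case. Our proof of asymptotic linearity also dispenses with three of the original regularity conditions and makes no use of the estimator's targeting step. One formula and one rate condition in the original statements need correcting, and we show that both corrections are forced.

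## 1 Introduction

Decisions about a vaccine must often be made for populations in which it has never been tried. Even if efficacy within biomarker strata carries over from completed trials, overall efficacy depends on how the unvaccinated risk is spread across those strata, and this is rarely known. Luedtke and Gilbert (2017), henceforth LG, fix the marginal unvaccinated risk and spread it in the least favorable way. Strata whose efficacy lies below a threshold receive the largest risk allowed, and the others receive the smallest. The result is a lower bound on the marginal efficacy.

LG's main result, their Theorem 3, is that an estimator of this bound is asymptotically linear. Their Theorem 2 identifies the influence function as the gradient of the bound. The proof of Theorem 3 splits the error into five terms and uses six auxiliary results. Different terms dominate according to whether the specified marginal risk is feasible, too large or too small, and the last case is omitted. The proof of Theorem 2 uses five more auxiliary results, mostly to show that the threshold moves at a linear rate along a submodel and to exploit that rate. We know of no other proof of either theorem.

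The closest related work concerns treatment rules under a budget. Luedtke and van der Laan (2016) derive the gradient of the optimal value. Qiu, Carone and Luedtke (2022) allow random costs, calibrate the estimated rule through an estimating equation, and observe that the constraint contributes the threshold times the influence function of the cost. Jeong and Namkoong (2020) and Kallus (2023) estimate tail averages of conditional effects through the dual formula of Rockafellar and Uryasev (2000). Their constraint fixes a probability, whereas LG's involves unknown regressions, and its bias-corrected estimate need not be monotone in the threshold. Khandamiryan and Semenova (2026) use duality for linear programs solved separately at each covariate value, with no constraint linking the strata.

Our starting point is that LG's threshold rule satisfies complementary slackness even when the strata carry signed weights. It therefore behaves in the same way at the truth, along a submodel and in the sample. This gives one exact identity for the error in all three cases. Asymptotic linearity then takes a single bias calculation, which condenses the one in LG. Pathwise differentiability takes a pointwise two-sided inequality. That inequality is the Neyman–Pearson sign argument, applied twice in the manner of the saddle-point envelope theorem of Milgrom and Segal (2002). We borrow these ideas, but our proofs invoke no result from the papers above.

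**Organization of article.** Section 2 defines the bound and states the key lemma. Sections 3 and 4 state the two theorems, numbered as in LG, and Section 5 closes with comments on scope. Regularity conditions are in Appendix A and proofs are in Appendix B. Appendix C gives an example showing why two corrections to LG's printed statements are needed.

## 2 Problem setup

### 2.1 Notation and bridging assumptions

We observe $n_\star$ i.i.d. copies of a biomarker $W\sim P_\star^0$ from the new population. Independently, for each trial $s=1,\dots,S$, we observe $n_s$ i.i.d. copies of $(W,A,Y)\sim P_s^0$, where $A\in\{0,1\}$ indicates vaccination and $Y\in[0,1]$ is the outcome. Let $\mathcal S=\{\star,1,\dots,S\}$ and $Pf=\int f\,dP$. An unmarked sum $\sum_s$ runs over $1,\dots,S$. Write
$$m_s^0(a,w)=\mathbb E_s^0[Y\mid a,w],\qquad \pi_s^0(a\mid w)=P_s^0(A=a\mid w)>\delta>0 .$$

The user supplies pseudo-trial risks $d(a,w)\in[0,1]$, convex weights $v_0(w),\dots,v_S(w)$, and real weights $\ell_s(w),u_s(w)$ for $s=0,\dots,S$. These determine
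$$M^0(a,\cdot)=v_0\,d(a,\cdot)+\sum_s v_s\,m_s^0(a,\cdot),\qquad V^0=1-\frac{M^0(1,\cdot)}{M^0(0,\cdot)},$$
$$\lambda^0=\ell_0+\sum_s\ell_s\,m_s^0(0,\cdot),\qquad \upsilon^0=u_0+\sum_s u_s\,m_s^0(0,\cdot).$$
Here $V^0$ is LG's conditional efficacy bound $\mathrm{VE}_-^0$. The functions $\lambda^0$ and $\upsilon^0$ bound the conditional unvaccinated risk and satisfy $\upsilon^0-\lambda^0\ge\delta$. We keep LG's labels for the two bridging assumptions that enter the theorems.

**B3)** On the set $\mathcal W_s$ where $(\ell_s,u_s,v_s)\neq0$, the law $P_\star^0$ has a density $r_s^0$ with respect to the law of $W$ under $P_s^0$.

**B4)** $V^0$ is bounded.

By B3,
$$P_s^0[r_s^0f]=P_\star^0f\quad\text{for integrable functions } f \text{ of } w \text{ that vanish off }\mathcal W_s.\tag{1}$$

We make explicit three conventions on which LG's arguments also rely. The weights $\ell_s,u_s$ are bounded. The support condition B3 applies to negative weights as well as positive ones. Finally, the objects in the theorems exist: denominators are nonzero, and the functions $\nabla\Phi_s^0$ in (4) are square integrable.

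### 2.2 Partial bridging formula

An *allocation* is a measurable function $\beta$ of $w$ with values in $[0,1]$. Define
$$U_\beta^0=\lambda^0+\beta(\upsilon^0-\lambda^0),\qquad \omega^0(\beta)=P_\star^0U_\beta^0,\qquad\gamma^0(\beta)=P_\star^0[U_\beta^0V^0].$$

Fix a marginal unvaccinated risk $\mu>0$. We state LG's threshold rule for a general *triple* $(\omega',\gamma',V')$. In a triple, $V'$ is a real measurable function of $w$, $\gamma'$ is any real functional of allocations, and
$$\omega'(\beta)=c+\int\beta\,d\nu$$
for a constant $c$ and a finite **signed** measure $\nu$. The rule returns
$$\theta'=\sup\{t\in\mathbb R:\omega'(1_{\{V'<t\}})\le\mu\},\qquad \beta'=1_{\{V'<\theta'\}}+\eta'1_{\{V'=\theta'\}},\qquad\phi'=\frac{\gamma'(\beta')}{\omega'(\beta')}.\tag{2}$$
Here $\sup\emptyset=-\infty$, and $\eta'$ is the smallest number in $[0,1]$ that brings $\omega'(\beta')$ closest to $\mu$. Applied to $(\omega^0,\gamma^0,V^0)$, the rule returns $\theta^0$, $\beta^0$ and LG's lower bound $\phi^0=\Phi(P_\star^0,P_1^0,\dots,P_S^0)$.

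Call $\mu$ *interior* if $\omega^0(0)<\mu<\omega^0(1)$. In that case $\theta^0$ is finite by B4. Call $\mu$ *exterior* if $\mu>\omega^0(1)$ or $\mu<\omega^0(0)$. These two possibilities are LG's conditions C1′ and C1″. Define
$$\tau=\begin{cases}\theta^0,&\mu\text{ interior},\\ \phi^0,&\mu\text{ exterior},\end{cases}\qquad\quad L'(\beta)=\gamma'(\beta)-\tau\,\omega'(\beta).$$
The multiplier $\tau$ is the same fixed number for every triple. Let $\kappa>0$ be the smallest of $|\mu-\omega^0(0)|$, $|\mu-\omega^0(1)|$ and $|\omega^0(\beta^0)|$.

**Lemma 1.** *Let $\mu$ be interior or exterior, and suppose a triple satisfies $e:=|\omega'(\beta')-\omega^0(\beta')|<\kappa$. If $\mu$ is interior, then $\omega'(\beta')=\omega^0(\beta^0)=\mu$. If $\mu$ is exterior, then $\beta'\equiv\beta^0$. In both cases $|\omega'(\beta')-\omega^0(\beta^0)|\le e$ and*
$$\omega'(\beta')\,(\phi'-\phi^0)=L'(\beta')-L^0(\beta^0).\tag{3}$$

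The proof is in Appendix B.1. The lemma requires $\omega'$ to be accurate only at the allocation it selects, and it does not require $V'$ to be close to $V^0$.

## 3 First-order expansion of lower bound

For $s=1,\dots,S$, let $k_s^\beta=\ell_s+\beta(u_s-\ell_s)$ and
$$Z_{s,a}^0=\frac{1_{\{A=a\}}\{Y-m_s^0(a,W)\}}{\pi_s^0(a\mid W)},\qquad D_{U,s}^{\beta,0}=k_s^\beta Z_{s,0}^0,\qquad D_{V,s}^0=\frac{v_s\{(1-V^0)Z_{s,0}^0-Z_{s,1}^0\}}{M^0(0,\cdot)}.$$
Both $D$ functions vanish off $\mathcal W_s$. Define
$$\begin{aligned}
\nabla\Omega_\star^{\beta,0}&=U_\beta^0-\omega^0(\beta),&\nabla\Omega_s^{\beta,0}&=r_s^0D_{U,s}^{\beta,0},\\
\nabla\Gamma_\star^{\beta,0}&=U_\beta^0V^0-\gamma^0(\beta),\qquad&\nabla\Gamma_s^{\beta,0}&=r_s^0\{V^0D_{U,s}^{\beta,0}+U_\beta^0D_{V,s}^0\}.
\end{aligned}$$
With our choice of $\tau$, the two cases of LG's gradient become one formula:
$$\nabla\Phi_s^0=\frac{\nabla\Gamma_s^{\beta^0,0}-\tau\,\nabla\Omega_s^{\beta^0,0}}{\omega^0(\beta^0)},\qquad s\in\mathcal S.\tag{4}$$

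For each $s\in\mathcal S$, take $h_s$ with $P_s^0h_s=0$ and $|h_s|\le1$, and set $dP_s^\epsilon=(1+\epsilon h_s)\,dP_s^0$. A superscript $\epsilon$ marks quantities computed under these laws. In the interior case we use the following condition.

**C1⁻)** $\mu$ is interior, $P_\star^0\{V^0=\theta^0\}=0$, and for every $\rho>0$ both $P_\star^0\{\theta^0-\rho<V^0<\theta^0\}$ and $P_\star^0\{\theta^0<V^0<\theta^0+\rho\}$ are positive.

LG's condition C1 requires that $\mu$ be interior and that, at each point near $\theta^0$, the difference quotients of $t\mapsto P_\star^0\{V^0<t\}$ have a finite upper limit and a positive lower limit. At $\theta^0$, finiteness rules out an atom, and positivity then puts mass on both sides. So C1 implies C1⁻.

**Theorem 2.** *Suppose that B3 and B4 hold, and that either C1⁻ holds or $\mu$ is exterior. Then $\Phi$ is pathwise differentiable with gradients (4). That is, for every choice of the $h_s$,*
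$$\frac{d\phi^\epsilon}{d\epsilon}\Big|_{\epsilon=0}=\sum_{s\in\mathcal S}P_s^0[\nabla\Phi_s^0\,h_s].\tag{5}$$

The proof is in Appendix B.2.

**Remark 1.** LG's equation (1) has $V^0$ where our $D_{V,s}^0$ has $1-V^0$. The quotient rule gives the latter, and Appendix C shows that (5) fails with the former. Also, our proof of (5) does not use square integrability. Since (5) determines each gradient up to a constant, square integrability of (4) is necessary for a gradient in $L^2$ to exist. □

## 4 Estimation

**4.1 Estimator.** Let $Q_s^n$ be the empirical law of sample $s$, and let $m_s^n\in[0,1]$, $\pi_s^n$ and $r_s^n$ be estimates of $m_s^0$, $\pi_s^0$ and $r_s^0$. LG obtain $m_s^n$ by a logistic targeting update of an initial fit. We allow that choice or any other. A superscript $n$ marks substitution of these estimates in the formulas above. Put
$$\widehat\omega(\beta)=Q_\star^nU_\beta^n+\sum_sQ_s^n\nabla\Omega_s^{\beta,n},\qquad\widehat\gamma(\beta)=Q_\star^n[U_\beta^nV^n]+\sum_sQ_s^n\nabla\Gamma_s^{\beta,n}.$$
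The functional $\widehat\omega$ is affine in the values of $\beta$ at the observed biomarkers, so $(\widehat\omega,\widehat\gamma,V^n)$ is a triple. Rule (2) returns $\widehat\theta$, $\widehat\beta$ and LG's estimator $\widehat\phi$.

**4.2 Asymptotic linearity of the estimator.** Let $n_{\min}=\min_{s\in\mathcal S}n_s$. Call a random variable *negligible* if it is $o_P(n_{\min}^{-1/2})$ as $n_{\min}\to\infty$. The conditions below are stated in Appendix A under LG's labels.

**Theorem 3.** *Suppose that B3, B4, C2(a,b), C4 and C5 hold. Suppose also that either $\mu$ is exterior, or $\mu$ is interior and C7 holds. If C2(c) holds, then*
$$\widehat\phi-\phi^0=\sum_{s\in\mathcal S}(Q_s^n-P_s^0)\nabla\Phi_s^0+o_P(n_{\min}^{-1/2}).\tag{6}$$
*Conversely, (6) implies C2(c).*

The proof is in Appendix B.3 and does not use Theorem 2. Condition C2 controls products of estimation errors, C4 is an empirical process condition, C5 bounds $V^n$, and C7 says that $\widehat\beta$ is nearly a worst-case allocation. LG impose three further conditions that we do not need: the density requirement in C1, the tightness condition C3, and the condition C6 that $\widehat\omega(\widehat\beta)-\mu$ be negligible.

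**Remark 2.** In place of C2(c), LG print a bound on a product of norms, which they use only to deduce C2(c). The deduction is valid in the setting described in Appendix A, but Appendix C shows that it can fail, and (6) with it. By the converse in Theorem 3, our correction loses nothing. Whenever LG's hypotheses hold, either Theorem 3 gives (6) or (6) is false. □

**4.3 Intuition and sketch of the proof.** By (3), the error of $\widehat\phi$ is proportional to
$$\{\widehat L(\widehat\beta)-L^0(\widehat\beta)\}+\{L^0(\widehat\beta)-L^0(\beta^0)\}.$$
The first term is the error of an ordinary one-step estimator. The second is zero with probability tending to one when $\mu$ is exterior, and it is the quantity in C7 when $\mu$ is interior. We never expand a ratio or study the convergence of $\widehat\theta$.

The case $\mu<\omega^0(0)$, which LG omit, is not simply the mirror image of $\mu>\omega^0(1)$. The map $t\mapsto\widehat\omega(1_{\{V^n<t\}})$ need not be monotone, so $\widehat\omega(0)>\mu$ does not force $\widehat\theta=-\infty$. Lemma 1 covers this case because it examines the selected allocation $\widehat\beta$.

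## 5 Discussion

We have derived both of LG's theorems from the fact that a small perturbation leaves either the marginal risk or the allocation exactly unchanged. As in LG, the endpoint values $\mu=\omega^0(0)$ and $\mu=\omega^0(1)$ are excluded, and C2, C4 and C7 must be verified for the regression methods used.

Nonnegativity of $Y$ serves only to bound $V^\epsilon-V^0$, $\mathbb E_s^0[|D_{V,s}^0|\mid w]$ and $V^n$. The proofs therefore also cover bounded outcomes of either sign, provided that $|M^0(0,\cdot)|$ is bounded away from zero and C5 is read as a two-sided bound.

# Appendix

## A Additional regularity conditions for Theorem 3

Let $\|\cdot\|_s$ be the $L^2(P_s^0)$ norm. For a function $D$ of a trial $s$ observation, write $\overline D(w)=\mathbb E_s^0[D\mid w]$, with all estimates held fixed. Define
$$\begin{aligned}
\mathrm{Rem}_1&=\sum_s\left|\left(1-\frac{\pi_s^0(0\mid\cdot)}{\pi_s^n(0\mid\cdot)}\right)(m_s^n-m_s^0)(0,\cdot)\right|,\\
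\mathrm{Rem}_2&=V^n-V^0+\sum_s\overline D{}_{V,s}^{\,n},\\
X_n&=P_\star^0\big[(U_{\widehat\beta}^n-U_{\widehat\beta}^0)(V^n-V^0)\big].
\end{aligned}$$

**C2)** The following are negligible:

- (a) $\|\mathrm{Rem}_1\|_\star$ and $\|\mathrm{Rem}_2\|_\star$;
- (b) $\|r_s^n-r_s^0\|_s\big(\sup_\beta\|\overline D{}_{U,s}^{\,\beta,n}\|_s+\|\overline D{}_{V,s}^{\,n}\|_s\big)$ for $s=1,\dots,S$;
- (c) $X_n$.

**C4)** For each $s\in\mathcal S$, both $(Q_s^n-P_s^0)[\nabla\Omega_s^{\widehat\beta,n}-\nabla\Omega_s^{\beta^0,0}]$ and $(Q_s^n-P_s^0)[\nabla\Gamma_s^{\widehat\beta,n}-\nabla\Gamma_s^{\beta^0,0}]$ are negligible. The centering constants for $s=\star$ cancel here, so their choice is immaterial.

**C5)** There is a constant $C$ such that $\inf_wV^n(w)>-C$ with probability tending to one.

**C7)** $\gamma^0(\widehat\beta)-\gamma^0(\beta^0)-\theta^0\{\omega^0(\widehat\beta)-\omega^0(\beta^0)\}$ is negligible.

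Where LG's Appendix A has misprints, we follow the reading used in their proofs. Their C4 lists the two terms without stating the rate. They also display two unequal expressions for each remainder. We use the second for $\mathrm{Rem}_1$ and the first for $\mathrm{Rem}_2$, in which their undefined $c(w)$ stands for $V^n(w)$. The conditional means that they subtract in (b) are zero.

In place of (c), LG require that $\|\upsilon^n-\upsilon^0\|_s\|V^n-V^0\|_s$ be negligible for each trial. This implies (c) if the $r_s^0$ are bounded and $\ell_s=c\,u_s$ for a constant $c$ and all $s\ge1$. Indeed, $|U_\beta^n-U_\beta^0|$ is then at most a constant times $|\upsilon^n-\upsilon^0|$, which vanishes off $\bigcup_s\mathcal W_s$, so (1) and Cauchy–Schwarz apply. In general, it suffices that $(\|\lambda^n-\lambda^0\|_\star+\|\upsilon^n-\upsilon^0\|_\star)\|V^n-V^0\|_\star$ be negligible.

## B Proofs

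### B.1 Exact error identity (Lemma 1)

Let $F(t)=\omega'(1_{\{V'<t\}})$. By dominated convergence with respect to $|\nu|$, the function $F$ is left continuous, has right limits $F(t+)=\omega'(1_{\{V'\le t\}})$, and tends to $\omega'(0)$ at $-\infty$ and to $\omega'(1)$ at $+\infty$. The definition of $\theta'$ leaves three possibilities.

- If $\theta'$ is finite, then $F(\theta')\le\mu\le F(\theta'+)$. Varying $\eta'$ interpolates linearly between these two values, so $\omega'(\beta')=\mu$.
- If $\theta'=+\infty$, then $\beta'\equiv1$ and $\omega'(\beta')\le\mu$.
- If $\theta'=-\infty$, then $\beta'\equiv0$ and $\omega'(\beta')\ge\mu$.

Hence
$$\omega'(\beta')<\mu\ \Rightarrow\ \beta'\equiv1,\qquad\quad\omega'(\beta')>\mu\ \Rightarrow\ \beta'\equiv0.\tag{A.1}$$

Suppose $\mu$ is interior. By (A.1), $\omega'(\beta')<\mu$ would give $e>\omega^0(1)-\mu\ge\kappa$, and $\omega'(\beta')>\mu$ would give $e>\mu-\omega^0(0)\ge\kappa$. So $\omega'(\beta')=\mu$.

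Suppose $\mu$ is exterior, and note that $\omega^0(0)\le\omega^0(\beta')\le\omega^0(1)$. If $\mu>\omega^0(1)$, then $\omega'(\beta')\le\omega^0(1)+e<\mu$, so $\beta'\equiv1$. If $\mu<\omega^0(0)$, then $\omega'(\beta')\ge\omega^0(0)-e>\mu$, so $\beta'\equiv0$.

The same conclusions hold for the true triple, which has $e=0$. This proves the first two assertions, and they imply $|\omega'(\beta')-\omega^0(\beta^0)|\le e$. In particular, $\omega'(\beta')\ne0$. Finally, the right side of (3) minus the left side equals
$$(\phi^0-\tau)\{\omega'(\beta')-\omega^0(\beta^0)\}.$$
The first factor vanishes when $\mu$ is exterior, and the second when $\mu$ is interior. ∎

### B.2 Pathwise derivative of $\Phi$ (Theorem 2)

**Holding the allocation fixed.** We have
$$m_s^\epsilon(a,w)=\frac{\mathbb E_s^0[Y(1+\epsilon h_s)\mid a,w]}{\mathbb E_s^0[1+\epsilon h_s\mid a,w]}.$$
Since $Y\ge0$ and $|h_s|\le1$, this equals $m_s^0(a,w)\{1+O(\epsilon)\}$ uniformly in $(a,w)$. The same relative error passes to $M^\epsilon$, a sum of nonnegative terms, and then to $1-V^\epsilon$. By B4 and boundedness of the weights,
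$$V^\epsilon-V^0,\quad U_\beta^\epsilon-U_\beta^0,\quad\omega^\epsilon(\beta)-\omega^0(\beta)\quad\text{are }O(\epsilon)\text{ uniformly in }w\text{ and }\beta.\tag{A.2}$$

At $\epsilon=0$, the derivative of $m_s^\epsilon(a,w)$ is $\mathbb E_s^0[(Y-m_s^0)h_s\mid a,w]=\mathbb E_s^0[Z_{s,a}^0h_s\mid w]$. By the chain rule, the derivatives of $U_\beta^\epsilon(w)$ and $V^\epsilon(w)$ are
$$\sum_s\mathbb E_s^0[D_{U,s}^{\beta,0}h_s\mid w]\qquad\text{and}\qquad\sum_s\mathbb E_s^0[D_{V,s}^0h_s\mid w].$$
By (A.2), we may differentiate $L^\epsilon(\beta^0)=P_\star^0[(1+\epsilon h_\star)U_{\beta^0}^\epsilon(V^\epsilon-\tau)]$ under the integral. The product rule and (1) give
$$L^\epsilon(\beta^0)-L^0(\beta^0)=\epsilon\,\omega^0(\beta^0)\sum_{s\in\mathcal S}P_s^0[\nabla\Phi_s^0h_s]+o(\epsilon).\tag{A.3}$$
These integrals converge absolutely. Indeed, $D_{U,s}^{\beta,0}$ is bounded, and $\mathbb E_s^0[|Z_{s,a}^0|\mid w]\le2m_s^0(a,w)$ gives $\mathbb E_s^0[|D_{V,s}^0|\mid w]\le4\{1-V^0(w)\}$.

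By (A.2), Lemma 1 applies for small $\epsilon$, and $\omega^\epsilon(\beta^\epsilon)\to\omega^0(\beta^0)$. In view of (3) and (A.3), it remains to show that
$$L^\epsilon(\beta^\epsilon)-L^\epsilon(\beta^0)=o(\epsilon).\tag{A.4}$$
If $\mu$ is exterior, then $\beta^\epsilon\equiv\beta^0$ and we are done.

**Letting the allocation move.** Assume C1⁻. By Lemma 1, $\omega^\epsilon(\beta^\epsilon)=\omega^0(\beta^0)=\mu$. By (A.2), both $\omega^0(\beta^\epsilon)$ and $\omega^\epsilon(\beta^0)$ are therefore $\mu+O(\epsilon)$.

Fix $\rho>0$ and take $\epsilon$ so small that $|V^\epsilon-V^0|<\rho$. If $\theta^\epsilon\ge\theta^0+2\rho$, then $\beta^\epsilon\ge1_{\{V^0<\theta^0+\rho\}}$, so
$$\omega^0(\beta^\epsilon)-\mu\ge\delta P_\star^0\{\theta^0<V^0<\theta^0+\rho\}>0.$$
If $\theta^\epsilon\le\theta^0-2\rho$, then $\beta^\epsilon\le1_{\{V^0\le\theta^0-\rho\}}$, so $\mu-\omega^0(\beta^\epsilon)\ge\delta P_\star^0\{\theta^0-\rho<V^0<\theta^0\}>0$. Neither is possible for small $\epsilon$, and hence $\theta^\epsilon\to\theta^0$. It follows that $b^\epsilon:=\beta^\epsilon-\beta^0\to0$ wherever $V^0\ne\theta^0$, and so $P_\star^0|b^\epsilon|\to0$.

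Each allocation equals one below its threshold and zero above it. Thus $b^\epsilon(V^0-\theta^0)\ge0\ge b^\epsilon(V^\epsilon-\theta^\epsilon)$, or equivalently
$$b^\epsilon(V^\epsilon-V^0)\ \le\ b^\epsilon(V^\epsilon-\theta^0)\ \le\ b^\epsilon(\theta^\epsilon-\theta^0).$$
Integrate against $(\upsilon^\epsilon-\lambda^\epsilon)\,dP_\star^\epsilon$. For small $\epsilon$, this measure is nonnegative and at most a constant times $P_\star^0$. For some constant $C$, we obtain
$$-C|\epsilon|\,P_\star^0|b^\epsilon|\ \le\ L^\epsilon(\beta^\epsilon)-L^\epsilon(\beta^0)\ \le\ (\theta^\epsilon-\theta^0)\{\mu-\omega^\epsilon(\beta^0)\}.$$
Each bound is the product of an $O(\epsilon)$ term and an $o(1)$ term, which proves (A.4). ∎

### B.3 Asymptotic linearity (Theorem 3)

For a family $f=(f_s:s\in\mathcal S)$, write $\Delta_nf=\sum_{s\in\mathcal S}(Q_s^n-P_s^0)f_s$.

**One-step error.** In this step $U$, $k_s$ and $D_{U,s}$ are evaluated at $\widehat\beta$, which we suppress. Taking the conditional mean of $Z_{s,0}^n$ gives
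$$R:=U^n-U^0+\sum_s\overline D{}_{U,s}^{\,n}=\sum_sk_s\left(1-\frac{\pi_s^0(0\mid\cdot)}{\pi_s^n(0\mid\cdot)}\right)(m_s^n-m_s^0)(0,\cdot),$$
so $|R|$ is at most a constant times $\mathrm{Rem}_1$. Let $H_s=V^n\overline D{}_{U,s}^{\,n}+U^n\overline D{}_{V,s}^{\,n}$. Pointwise,
$$U^nV^n-U^0V^0+\sum_sH_s=V^nR+U^n\mathrm{Rem}_2-(U^n-U^0)(V^n-V^0).$$
Using the definition of $\widehat\gamma$, and then (1) with $f=H_s$, we find
$$\begin{aligned}
\widehat\gamma(\widehat\beta)-\gamma^0(\widehat\beta)-\Delta_n\nabla\Gamma^{\widehat\beta,n}
&=P_\star^0[U^nV^n-U^0V^0]+\sum_sP_s^0[r_s^nH_s]\\
&=-X_n+P_\star^0[V^nR+U^n\mathrm{Rem}_2]+\sum_sP_s^0[(r_s^n-r_s^0)H_s].
\end{aligned}$$
The function $U^n$ is bounded, and by C5 we have $-C<V^n\le1$ with probability tending to one. By Cauchy–Schwarz and C2(a,b), the last two terms are negligible. Applying C4 gives
$$\widehat\gamma(\widehat\beta)-\gamma^0(\widehat\beta)=\Delta_n\nabla\Gamma^{\beta^0,0}-X_n+o_P(n_{\min}^{-1/2}).\tag{A.5}$$
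Replacing $V^n$ and $V^0$ by $1$ and $D_{V,s}$ by $0$ turns $\gamma$ into $\omega$ and makes $\mathrm{Rem}_2$ and $X_n$ vanish. The same calculation thus gives
$$\widehat\omega(\widehat\beta)-\omega^0(\widehat\beta)=\Delta_n\nabla\Omega^{\beta^0,0}+o_P(n_{\min}^{-1/2}).\tag{A.6}$$

**Applying Lemma 1.** By the law of large numbers, (A.6) is $o_P(1)$. So Lemma 1 applies with probability tending to one, and $\widehat\omega(\widehat\beta)\to\omega^0(\beta^0)\ne0$ in probability. When it applies,
$$\widehat\omega(\widehat\beta)(\widehat\phi-\phi^0)=\{\widehat L(\widehat\beta)-L^0(\widehat\beta)\}+\{L^0(\widehat\beta)-L^0(\beta^0)\}.$$
The first term is (A.5) minus $\tau$ times (A.6), namely $\omega^0(\beta^0)\Delta_n\nabla\Phi^0-X_n+o_P(n_{\min}^{-1/2})$. The second is zero if $\mu$ is exterior, because then $\widehat\beta\equiv\beta^0$. It is negligible by C7 if $\mu$ is interior.

By Chebyshev's inequality, $\Delta_n\nabla\Phi^0=O_P(n_{\min}^{-1/2})$. Dividing by $\widehat\omega(\widehat\beta)$ therefore yields
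$$\widehat\phi-\phi^0=\Delta_n\nabla\Phi^0-\frac{X_n}{\widehat\omega(\widehat\beta)}+o_P(n_{\min}^{-1/2}).$$
Thus (6) holds if and only if $X_n$ is negligible. ∎

This proof never uses the coefficient of $Z_{s,0}$ in $D_{V,s}$. It applies equally if the estimator, the conditions and (4) are all written with LG's printed coefficient.

## C Necessity of the two corrections

The proofs above do not depend on this appendix. Take $S=2$. Let $W$ be uniform on $\{-1,1\}$ in every population, and in both trials let $A$ and $Y$ be fair coin flips, independent of each other and of $W$. Set $v_1\equiv u_0\equiv\ell_2\equiv1$, set all other weights to zero, and take $\mu=1/4$. Then $V^0\equiv0$, $\lambda^0\equiv1/2$ and $\upsilon^0\equiv1$, so $\mu$ is exterior and $\beta^0\equiv0$.

**The gradient.** Take $h_1=1_{\{A=0\}}(2Y-1)$ and $h_2=h_\star=0$. Then $m_1^\epsilon(0,\cdot)=(1+\epsilon)/2$, so $\phi^\epsilon=1-1/(1+\epsilon)$ has derivative $1$ at zero, in agreement with (5). LG's printed gradient for trial 1 vanishes on $\{A=0\}$ and gives the derivative $0$.

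**The rate condition.** Let every sample have size $n$, and put $a_n=n^{-1/8}/4$. Use the true functions as initial estimates, except that $m_1^0(1,w)$ and $m_2^0(0,w)$ are both estimated by $1/2+a_nw$. LG's targeting step (their Appendix D) only adds a constant to the logit of the second of these estimates. The constant is $O_P(n^{-1/2})$, because the initial residuals in that arm are bounded with mean zero and the initial fit lies in $[1/4,3/4]$. Hence
$$V^n(w)=-2a_nw,\qquad\lambda^n(w)-\lambda^0(w)=a_nw+O_P(n^{-1/2}).$$

The estimates $\pi_s^n$, $r_s^n$, $\upsilon^n$ and $M^n(0,\cdot)$ are exact. So C2(a,b) and LG's printed substitute for C2(c) hold with every term equal to zero, under either version of $D_{V,s}$. Condition C5 is clear.

The sample space is finite, so $\widehat\omega(\beta)\to\omega^0(\beta)\ge1/2$ in probability, uniformly in $\beta$. Thus $\widehat\beta\equiv0$ with probability tending to one, and the estimated gradients converge uniformly in probability. On a finite sample space, this gives C4 and LG's tightness condition C3.

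All of LG's hypotheses therefore hold. Yet $X_n=-2a_n^2+o_P(n^{-1/2})$ is of order $n^{-1/4}$, so (6) fails by Theorem 3.
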